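\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\Loop}{\mathcal{L}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Algebraic Targets in Invertible Probabilistic Loops:\\
an Analogue of the Skolem--Mahler--Lech Theorem,\\
and Model Checking in the Counter-Free Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
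Divergence, a notion due to Finkel, Haddad and Ye, makes it possible to approximate reachability probabilities in models whose reachability problem is undecidable. The classes they prove divergent have a built-in drift and finite targets. Here we consider arbitrary targets defined by polynomial equations. Our models are invertible loops, which repeatedly apply to a rational vector a polynomial automorphism drawn from a finite set with constant weights.

We first prove a structure theorem for all these loops. Outside an event whose probability is $O(t^{-D})$ for every $D$, the visits to the target after time $t$ are determined by a random walk on a virtually nilpotent group. Then we consider counter-free loops, in which no $p$-adically continuous function of the variables behaves as a counter. Although their reachability problem is undecidable, we compute up to any precision the probability of every $\omega$-regular property of polynomial equalities. Any invertible loop becomes counter-free when two fixed affine updates are added. Finally, for invertible affine loops, with or without counters, we reduce the approximation of reachability probabilities to the virtually nilpotent case. That case contains the Skolem problem and is not solved here.
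\end{abstract}

\section{Introduction}

\noindent
{\bf Probabilistic loops.}
Consider the program
\[
x\leftarrow y;\quad \mathbf{while}\ \varphi(x)\neq 0\ \mathbf{do}\ \ x\leftarrow g(x)\ \text{ for a random } g\in\Sigma,
\]
where $x\in\rat^d$, $\varphi$ is a polynomial and $\Sigma$ is a finite set of polynomial maps. Moments and invariants of restricted families of probabilistic loops can be computed automatically~\cite{Polar}. The probability of termination is harder to obtain. When $\Sigma$ consists of one matrix and $\varphi$ is linear, it is $0$ or $1$, and telling which is the Skolem problem (see~\cite{BV26}). When $\Sigma$ consists of several invertible matrices, one cannot decide whether it is positive~\cite{Mih58}.

\smallskip\noindent
{\bf Approximating reachability probabilities.}
The problem of computing a reachability probability up to an arbitrary precision (CRP) has been solved for specific models, such as probabilistic pushdown automata~\cite{EKM06}. It has also been solved for \emph{decisive} Markov chains with a decidable reachability problem~\cite{AHM07}. Finkel, Haddad and Ye~\cite{FHY23} showed that decidability of reachability is not needed if the chain is \emph{divergent}. They asked for classes of models in which decisiveness and divergence complement each other. Since then, importance sampling has been used to turn some non-decisive chains into decisive ones~\cite{BBH24}, and exploration horizons have been computed a priori for well-structured systems~\cite{FFY26}.

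\smallskip\noindent
{\bf Two limits of the known results.}
The divergent channel systems and pushdown automata of~\cite{FHY23} are obtained from a function that increases on average and has finite sublevel sets. Such an argument shows that the chain leaves every finite set. It says nothing about an unbounded target like the hypersurface $\varphi=0$.

Group theory does provide bounds for such targets. A random product of matrices lies in a proper subvariety with exponentially small probability when the generated group is Zariski-dense in a semisimple or perfect group, under hypotheses that vary from one paper to another~\cite{Aou13,LM12,SGV12,BB25}. These results rely on linearity, through random matrix products or spectral gaps, and on the structure of the Zariski closure. We are not aware of a counterpart for arbitrary groups of polynomial automorphisms, where degrees are unbounded and exponential decay can fail.

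\smallskip\noindent
{\bf Our contributions.}
All our results concern loops with constant weights whose updates have polynomial inverses.
\begin{itemize}
\item We show that the group $\Gamma$ generated by the updates has a virtually nilpotent quotient with the following property. For every polynomial $\varphi$, the random walk on this quotient determines whether $\varphi(x)=0$ at all times after $t$, except with a probability that decreases faster than any power of $t$ (Theorem~\ref{thm:structure}). This is a probabilistic analogue of the Skolem--Mahler--Lech theorem, by which the zeros along the orbit of one automorphism are ultimately determined by a finite quotient of $\integer$~\cite{Bel06}.
\item We introduce \emph{counter-free} loops, for which the quotient can be taken finite. For these loops we approximate the probability of any $\omega$-regular property whose atoms are polynomial equations (Theorem~\ref{thm:mc}). In particular we solve the CRP problem for all algebraic targets, although reachability is undecidable for this class.
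\item We show that a counter-free loop is decisive or divergent w.r.t.\ any Boolean combination of algebraic sets (Corollary~\ref{cor:dichotomy}). We exhibit three families of loops that are counter-free by construction, two of which allow arbitrary additional invertible updates (Proposition~\ref{prop:families}).
\item For arbitrary invertible affine loops, we reduce the CRP problem with algebraic targets to the case of a virtually nilpotent group (Theorem~\ref{thm:affine}).
\end{itemize}

\noindent
{\bf Origin of the techniques.}
We use the $p$-adic interpolation of iterates, which goes back to Skolem, in the form given by Bell~\cite{Bel06} and Poonen~\cite{Poo14}. Congruence subgroups of automorphism groups appear in~\cite{BL83,CX18}, and were used in~\cite{Wha23} to decide periodicity. Building short words from commutators is the idea behind the Solovay--Kitaev theorem and its $p$-adic version~\cite{GS04}. Deducing a spectral gap from short words is classical~\cite{DSC93}. The use of Noetherianity to bound numbers of zeros uniformly is due to Bautin~\cite{Bau52}. The main new point is that the walk mixes quickly along a deep term of a lower central series, whatever the group, and that the orbits of these terms eventually have the same dimension.

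\smallskip\noindent
{\bf Organisation.}
Section~\ref{sec:loops} defines the loops and their congruence subgroups. Section~\ref{sec:thin} gives a sufficient condition for a set to be rarely visited, and Section~\ref{sec:algebraic} applies it to algebraic sets. Sections~\ref{sec:free} and~\ref{sec:affine} deal with counter-free loops and affine loops. Section~\ref{sec:conclusion} concludes. The construction of the functions witnessing divergence is in the Appendix.

\section{Invertible probabilistic loops}
\label{sec:loops}

\subsection{Markov chains}

\noindent
{\bf Notations.}
Let $\mathcal M$ be a Markov chain over a countable set $S$ and let $A\subseteq S$. We write $\prob_s(\F A)$ for the probability that the path issued from $s$ meets $A$, and $\prob_s(\F_{\geq t}A)$ for the probability that it is in $A$ at some time $t'\geq t$. Given $s_0$, $A$ and a rational $\theta>0$, the \emph{CRP problem} asks for an interval of length at most $\theta$ containing $\prob_{s_0}(\F A)$.

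\begin{definition}[\cite{AHM07,FHY23}]
\label{def:div}
$\mathcal M$ is \emph{decisive} w.r.t.\ $s_0$ and $A$ if the path issued from $s_0$ almost surely meets $A$ or a state from which $A$ is unreachable. It is \emph{divergent} w.r.t.\ $s_0$ and $A$ if there are computable $f_0,f_1:S\to\mathbb R_{\geq0}$ such that, for all $0<\theta<1$:
\begin{itemize}
\item $\prob_{s_0}(\F\{s\mid f_0(s)\leq\theta\})\leq\theta$;
\item $\prob_s(\F A)\leq f_1(s)$ for every $s\in S$;
\item only finitely many states $s$ reachable from $s_0$ satisfy $\min(f_0(s),f_1(s))\geq\theta$.
\end{itemize}
\end{definition}

\subsection{Loops and counters}

\begin{definition}
An \emph{invertible loop} $\Loop=(\Sigma,\pi)$ of dimension $d$ consists of:
\begin{itemize}
\item a finite set $\Sigma$ of polynomial maps from $\rat^d$ to $\rat^d$, called \emph{updates}, each given with a polynomial inverse;
\item a distribution $\pi:\Sigma\to\rat_{>0}$.
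\end{itemize}
It is \emph{affine} if all its updates have degree one.
\end{definition}

The inverse of an update need not be an update. Given $y\in\rat^d$, the associated Markov chain is $X_t=G_ty$, where $G_t=g_t\cdots g_1$ and the $g_i$ are independent with law $\pi$. Its states are the vectors reachable from $y$.

\smallskip\noindent
{\bf Notations.}
$\Gamma$ is the group generated by $\Sigma$, and $O=\Gamma y$. The \emph{length} of an element of $\Gamma$ is its word length over $\Sigma\cup\Sigma^{-1}$. The lower central series of a group $G$ is $C_1(G)=G$, $C_{w+1}(G)=[C_w(G),G]$. A group is \emph{virtually nilpotent} if it has a subgroup $G$ of finite index with $C_w(G)=1$ for some $w$.

$\Zp$ is the ring of $p$-adic integers, $|\cdot|$ is the $p$-adic absolute value and $\integer_{(p)}=\rat\cap\Zp$. A prime $p\geq3$ is \emph{admissible} if $y$, the updates and their inverses have their coefficients in $\integer_{(p)}$. Then $\Gamma$ acts on $\Zp^d$, and $Z$ denotes the closure of $O$ in $\Zp^d$. The polynomials defining targets are always scaled so as to have integer coefficients.

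\begin{definition}
Let $p$ be admissible. A \emph{$p$-adic counter} is a pair $(H,\chi)$ where:
\begin{itemize}
\item $H$ is a subgroup of finite index of $\Gamma$;
\item $\chi$ is a non-constant continuous function from the closure of $Hy$ to $\Zp$;
\item $\chi\circ h-\chi$ is constant for every $h\in H$.
\end{itemize}
$\Loop$ is \emph{counter-free} from $y$ if, for at least one admissible $p$, there is no $p$-adic counter.
\end{definition}

In words, a counter is a function of the variables to which every element of $H$ adds a constant. Passing to $H$ accounts for a finite amount of auxiliary memory.

\begin{example}
For the updates $x\mapsto x\pm1$, the variable itself is a counter. For the update $x\mapsto2x$ and $y=1$, the $p$-adic logarithm is a counter. The loop with the two updates $x\mapsto x+1$ and $x\mapsto 2x$ is counter-free. So is the loop with updates $(x_1\pm x_2^2,x_2)$ and $(x_1,x_2\pm x_1^2)$, started from $(1,1)$. Both facts follow from Proposition~\ref{prop:families}.
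\end{example}

\subsection{Congruence subgroups}

We fix an admissible prime $p$. A \emph{cell} is a set $w+p\Zp^d$ with $w\in\{0,\ldots,p-1\}^d$, and the \emph{local coordinates} of its point $w+pu$ are $u$. Let $\Ring$ be the ring of functions $\Zp^d\to\Zp$ whose restriction to each cell is a polynomial of $\integer_{(p)}[u]$. It contains the polynomials with integer coefficients. It is a finite product of copies of $\integer_{(p)}[u]$, hence Noetherian.

Every $\gamma\in\Gamma$ permutes the cells. In local coordinates it is a polynomial map over $\integer_{(p)}$, and by Taylor's formula its terms of degree $i\geq1$ are divisible by $p^{i-1}$. Thus $T_\gamma\psi=\psi\circ\gamma$ defines an automorphism of $\Ring$. For $k\geq1$, let
\[
H_k=\{\gamma\in\Gamma\mid (T_\gamma-1)\Ring\subseteq p^k\Ring\}.
\]
This is a normal subgroup of $\Gamma$. Its elements are those that preserve each cell and are congruent to the identity modulo $p^k$ in local coordinates.

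\begin{lemma}
\label{lem:congruence}
We have $[H_k,H_l]\subseteq H_{k+l}$, and $g^p\in H_{k+1}$ for all $g\in H_k$. The group $\Gamma/H_k$ is finite and computable, and $\log_2[\Gamma:H_k]\leq Ck^{d+1}$ for a computable $C$.
\end{lemma}

\begin{proof}
The first claim follows from the identity
\[
T_gT_h-T_hT_g=(T_g-1)(T_h-1)-(T_h-1)(T_g-1),
\]
and the second from the binomial formula. The class of $\gamma$ modulo $H_k$ is determined by a permutation of the cells and by the reductions modulo $p^k$ of $dp^d$ polynomials in $d$ variables. These reductions have degree at most $k$.
\end{proof}

In particular, Schreier's lemma provides a computable finite set of generators of $H_k$. Let $\ov\Gamma$ be the inverse limit of the groups $\Gamma/H_k$. It is compact, it acts continuously on $\Zp^d$, and $Z=\ov\Gamma y$. We write $\ov K$ for the closure in $\ov\Gamma$ of a subgroup $K$.

Since $\ov{H_1}$ is a pro-$p$ group, $g^a$ is defined for $g\in H_1$ and $a\in\Zp$. For $\psi\in\Ring$,
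\begin{equation}
\label{eq:mahler}
\psi(g^az)=\sum_{i\geq0}\binom ai\,\bigl((T_g-1)^i\psi\bigr)(z).
\end{equation}
This is the binomial formula when $a\in\nat$, and it extends by continuity. We have $(T_g-1)^i\psi\in p^i\Ring$ and $|i!|\geq p^{-i/2}$. Applying~(\ref{eq:mahler}) once for each factor therefore gives the next lemma.

\begin{lemma}
\label{lem:series}
Let $g_1,\ldots,g_r\in H_1$ and $\psi\in\Ring$. Then $\psi(g_1^{a_1}\cdots g_r^{a_r}z)$ is a power series in $a\in\Zp^r$ whose coefficients lie in $\Zp$ and tend to $0$. Modulo any $p^c$, it is a computable polynomial in $a$ with coefficients in $\Ring$, evaluated at $z$.
\end{lemma}

\section{A sufficient condition for rare visits}
\label{sec:thin}

For $n\geq1$, let
\[
K_n=C_n(H_n).
\]
These groups are normal in $\Gamma$ and decrease with $n$, and $\Gamma/K_n$ is virtually nilpotent. We first show that, modulo $H_k$, their elements are short.

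\begin{lemma}
\label{lem:short}
Given $n$, one can compute $C$ such that for all $k\geq 1$, every coset of $K_n\cap H_k$ in $K_n$ contains an element of length at most $Cp^{2k/n}$.
\end{lemma}

\begin{proof}
Write $C_w$ for $C_w(H_n)$. In this proof we measure lengths in a finite generating set of $H_n$, which only changes the constant. By Lemma~\ref{lem:congruence}, $C_w\subseteq H_{nw}$. So $C_w\subseteq H_k$ as soon as $w\geq k/n$.

Let $n\leq w<k/n$ and $A_w=C_wH_k/C_{w+1}H_k$. The left-normed commutator $[x_1,\ldots,x_w]$ is multiplicative in each argument modulo $C_{w+1}$. The abelian group $A_w$ is generated by the commutators $[s_1,\ldots,s_w]$ of generators of $H_n$. Its order is at most $[\Gamma:H_k]$, so at most $m=\log_2[\Gamma:H_k]$ of these commutators generate it. Its exponent divides $p^k$.

Let $0\leq a<p^k$ and $\beta=\lceil p^{k/w}\rceil\leq2p^{k/n}$. Write $a=\sum_{i<w}a_i\beta^i$ with $0\leq a_i<\beta$. Then, modulo $C_{w+1}$,
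\[
[s_1,\ldots,s_w]^a\equiv\prod_{i<w}\,[s_1^{a_i},s_2^\beta,\ldots,s_{i+1}^\beta,s_{i+2},\ldots,s_w].
\]
Each factor has length at most $2^{w+1}\beta$. So every element of $A_w$ is represented by an element of $C_w\subseteq K_n$ of length at most $4mk(2p)^{k/n}$.

Given $\kappa\in K_n$, we remove such a representative for $w=n$, then for $w=n+1$, and so on. This yields an element of $K_n$ congruent to $\kappa$ modulo $H_k$, of length at most $4mk^2(2p)^{k/n}$. We conclude because $m$ is polynomially bounded in $k$ and $2<p$.
\end{proof}

\begin{definition}
A set $E\subseteq O$ is \emph{$(n,j,B)$-thin}, for positive integers $n,j,B$, if the following holds for all $z\in O$ and $k\geq1$. Among the cosets of $K_n\cap H_k$ in $K_n$, the proportion of those containing some $\kappa$ with $\kappa z\in E$ is at most $Bp^{-k/j}$.
\end{definition}

\begin{proposition}
\label{prop:thin}
Let $E$ be $(n,j,B)$-thin with $n\geq16j$. From $\Loop,p,n,j,B$ one can compute $C$ such that, for all $z\in O$ and $t\geq1$,
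\[
\prob_z(\F_{\geq t}E)\leq C\,t^{1-n/(8j)}.
\]
\end{proposition}

\begin{proof}
Consider the lazy walk, which at each step stays put with probability $\frac12$. It is a slowed-down copy of the original walk, so this can only increase the probability of $\F_{\geq t}E$. By summation, it suffices to show that the lazy walk is in $E$ at time $t$ with probability at most $Ct^{-n/(8j)}$. Throughout the proof, $C$ stands for various computable constants.

Let $k=\lfloor\frac n8\log_pt\rfloor$. We may assume that $k\geq1$. Let $G=\Gamma/(K_n\cap H_k)$ and let $N$ be the image of $K_n$ in $G$. The group $G$ may be infinite, but $N$ is a finite normal subgroup. By Lemma~\ref{lem:short}, the elements of $N$ have length at most $R=Ct^{1/4}$.

Let $G$ act on $\ell^2(G)$ by left translations, and define the operators
\[
P_0=\sum_{g\in\Sigma}\pi(g)\,g,\qquad P=\frac{1+P_0}2,\qquad M=\frac1{\#N}\sum_{\kappa\in N}\kappa .
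\]
The law at time $t$ of the lazy walk on $G$ is $\mu_t=P^t\delta_1$. Since $N$ is normal, the orthogonal projection $M$ commutes with $P$.

\smallskip\noindent
$\bullet$ {\bf Contraction.} As $\|P_0f\|_2\leq\|f\|_2$,
\[
\|f\|_2^2-\|Pf\|_2^2\geq\frac12\bigl(\|f\|_2^2-\langle f,P_0f\rangle\bigr)=\frac14\sum_{g\in\Sigma}\pi(g)\|f-gf\|_2^2 .
\]
If $Mf=0$, then
\[
\|f\|_2\leq\max_{\kappa\in N}\|f-\kappa f\|_2\leq R\max_{g\in\Sigma}\|f-gf\|_2 ,
\]
and so $\|Pf\|_2^2\leq(1-\frac{\min\pi}{4R^2})\|f\|_2^2$. Starting from $f=\delta_1-M\delta_1$, we get
\[
\|\mu_t-M\mu_t\|_2\leq e^{-\sqrt t/C}.
\]

\noindent
$\bullet$ {\bf Size of the support.} Let $s$ be the number of Schreier generators of $H_n$. An element of length at most $t$ is the product of one of $[\Gamma:H_n]$ representatives and a word of length at most $t$ in these generators. The class of this word modulo $K_n$ is determined by the terms of degree less than $n$ of its Magnus expansion~\cite[Chapter~5]{MKS}. There are at most $(s+1)^n$ such terms, and their coefficients are integers between $-(t+n)^n$ and $(t+n)^n$.

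Hence $\mu_t$ and $M\mu_t$ are supported by at most $Ct^C$ cosets of $N$. Moreover $\#N\leq2^{Ck^{d+1}}$. By the Cauchy--Schwarz inequality, and since $k=O(\log t)$,
\[
\|\mu_t-M\mu_t\|_1\leq Ct^C\,2^{Ck^{d+1}}e^{-\sqrt t/C}\leq Ct^{-n/(8j)}.
\]

\noindent
$\bullet$ {\bf Conclusion.} Let $E'$ be the image in $G$ of $\{\gamma\in\Gamma\mid\gamma z\in E\}$. Thinness at the point $\gamma z$ says that $E'$ occupies a proportion at most $Bp^{-k/j}$ of the coset $N\gamma$. Since $M\mu_t$ is constant on each coset, $M\mu_t(E')\leq Bp^{-k/j}\leq Bp\,t^{-n/(8j)}$. Thus $\mu_t(E')\leq Ct^{-n/(8j)}$, as required.
\end{proof}

\section{Visits to algebraic sets}
\label{sec:algebraic}

For a polynomial $\varphi$ and a normal subgroup $K$ of $\Gamma$, the set of \emph{exceptional zeros} is
\[
E(\varphi,K)=\{z\in O\mid\varphi(z)=0\text{ and }\varphi\text{ does not vanish identically on }Kz\}.
\]
When $X_t$ is not exceptional, $\varphi(X_t)=0$ if and only if $\varphi$ vanishes on $KG_ty$. The latter condition depends only on the image of $G_t$ in $\Gamma/K$.

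\begin{theorem}
\label{thm:structure}
Let $\Loop$ be an invertible loop and $y\in\rat^d$. There is a normal subgroup $K$ of $\Gamma$ such that $\Gamma/K$ is virtually nilpotent and, for every polynomial $\varphi$ and every $D>0$,
\[
\prob_y(\F_{\geq t}E(\varphi,K))=O(t^{-D}).
\]
\end{theorem}

In view of Proposition~\ref{prop:thin}, we must prove thinness for arbitrarily large $n$ with a fixed $j$. We first obtain some $j$ for each subgroup, and then compare the subgroups $K_n$.

\subsection{Small values along an orbit}

\noindent
{\bf Notations.}
Let $K\subseteq H_1$ be a normal subgroup of $\Gamma$ and let $z\in\Zp^d$. We set
\[
\omega_K(z)=\sup_{\kappa\in K}|\varphi(\kappa z)|.
\]
This function is constant on the orbits of $\ov K$. Let $\nu_{K,z}$ be the image of the Haar probability of $\ov K$ under $\kappa\mapsto\kappa z$. It is the unique $\ov K$-invariant probability on $\ov Kz$.

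For a nonzero series $F(a)=\sum_if_ia^i$ with $f_i\to0$, let $\|F\|=\max_i|f_i|$. The \emph{Weierstrass degree} of $F$ is the largest $i$ with $|f_i|=\|F\|$.

\begin{lemma}
\label{lem:curve}
Let $g_1,\ldots,g_r\in K$ and $\gamma(a)=g_1^a\cdots g_r^a$. Let $Y\subseteq\ov Kz$ be a Borel set with $\gamma(a)Y=Y$ for all $a\in\Zp$. Let $j\geq1$ and $\rho>0$. Assume that for every $z'\in Y$, the series $F(a)=\varphi(\gamma(a)z')$ satisfies $\|F\|\geq\rho$ and has Weierstrass degree at most $j$. Then, for all $\eta>0$,
\[
\nu_{K,z}(Y\cap\{|\varphi|\leq\eta\})\leq j\,(\eta/\rho)^{1/j}.
\]
\end{lemma}

\begin{proof}
We may assume that $\eta<\rho$. By invariance of $\nu_{K,z}$ and $Y$, the left-hand side equals $\nu_{K,z}\{z'\in Y\mid|\varphi(\gamma(a)z')|\leq\eta\}$ for each $a$. By Fubini's theorem, it suffices to bound the Haar measure of $\{a\in\Zp\mid|F(a)|\leq\eta\}$ for a fixed $z'\in Y$.

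By the $p$-adic Weierstrass preparation theorem, $|F(a)|=\|F\|\prod_l|a-\alpha_l|$ on $\Zp$, for at most $j$ numbers $\alpha_l$ algebraic over $\rat_p$. So $|F(a)|\leq\eta$ implies $|a-\alpha_l|\leq(\eta/\rho)^{1/j}$ for some $l$. Each of these conditions defines a subset of $\Zp$ of measure at most $(\eta/\rho)^{1/j}$.
\end{proof}

\begin{lemma}
\label{lem:small}
Given $\varphi$ and $K$, there are positive integers $c,j,B$ such that for all $z\in\Zp^d$ with $\omega_K(z)\neq0$:
\begin{enumerate}
\item $|\varphi(\kappa z)-\varphi(z)|\leq p^{c-k}\omega_K(z)$ for all $k\geq 1$ and $\kappa\in K\cap H_k$;
\item $\nu_{K,z}\{|\varphi|\leq\varepsilon\,\omega_K(z)\}\leq B\varepsilon^{1/j}$ for all $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the intersection of $\Ring$ with the $\rat$-span of $\{\varphi\circ\kappa\mid\kappa\in K\}$. Since $\Ring$ is Noetherian, the ideal generated by $\Lambda$ is generated by finitely many elements of $\Lambda$. These are rational combinations of some $\varphi\circ\kappa_1,\ldots,\varphi\circ\kappa_s$. So there is $c\geq1$ with
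\begin{equation}
\label{eq:bautin}
|\psi(z)|\leq p^c\max_l|\varphi(\kappa_lz)|\leq p^c\omega_K(z)\qquad(\psi\in\Lambda,\ z\in\Zp^d).
\end{equation}
The first item follows by taking $\psi=(\varphi\circ\kappa-\varphi)/p^k$.

For the second item, let $\omega=\omega_K(z)$ and
\[
Y_l=\{z'\in\ov Kz\mid\sup_{a\in\Zp}|\varphi(\kappa_l^az')|\geq p^{-c}\omega\}.
\]
Each $Y_l$ is invariant under the maps $\kappa_l^a$. By the first inequality of~(\ref{eq:bautin}), applied to the functions $\varphi\circ\kappa$, the sets $Y_l$ cover $\ov Kz$.

Let $z'\in Y_l$ and $F(a)=\varphi(\kappa_l^az')$. Then $\|F\|\geq p^{-c}\omega$. By~(\ref{eq:mahler}), $F(a)=\sum_i\binom aim_i$ with $m_i=((T_{\kappa_l}-1)^i\varphi)(z')$. Since $(T_{\kappa_l}-1)^i\varphi\in p^i\Lambda$, inequality~(\ref{eq:bautin}) gives $|m_i|\leq p^{c-i}\omega$. So the coefficient of $a^i$ in $F$ has absolute value at most $p^{c-i/2}\omega$, and the Weierstrass degree of $F$ is at most $j=4c$. Lemma~\ref{lem:curve} yields the second item with $B=sjp^c$.
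\end{proof}

\subsection{Comparing the orbits}

In this subsection, points and congruences are written in local coordinates. Let $g\in H_1$ and $k\geq1$. Since $g(u)-u$ is $p$ times a polynomial map over $\integer_{(p)}$,
\begin{equation}
\label{eq:lip}
u'\equiv u \pmod{p^k}\ \Longrightarrow\ g(u')-u'\equiv g(u)-u\pmod{p^{k+1}}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:power}
g(u)\equiv u+p^kv\pmod{p^{k+1}}\ \Longrightarrow\ g^p(u)\equiv u+p^{k+1}v\pmod{p^{k+2}}.
\end{equation}
To prove~(\ref{eq:power}), apply~(\ref{eq:mahler}) with $a=p$ to a coordinate function $\psi$. The term of index $i\geq1$ is $\binom pi(\psi_i(g(u))-\psi_i(u))$, where $\psi_i=(T_g-1)^{i-1}\psi\in p^{i-1}\Ring$. It is divisible by $\binom pip^{k+i-1}$. As $p\geq3$, it is thus divisible by $p^{k+2}$ whenever $i\geq2$.

For a normal subgroup $K\subseteq H_1$ of $\Gamma$ and $z\in Z$, let
\[
W_k(K,z)=\{v\in\Fp^d\mid\kappa z\equiv z+p^kv\pmod{p^{k+1}}\text{ for some }\kappa\in K\}.
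\]

\begin{lemma}
\label{lem:directions}
$W_k(K,z)$ is a subspace of $W_{k+1}(K,z)$, and its dimension does not depend on $z\in Z$. Furthermore,
\begin{equation}
\label{eq:ball}
\nu_{K,z}\{z'\mid z'\equiv z\pmod{p^k}\}\geq p^{-dk}.
\end{equation}
\end{lemma}

\begin{proof}
By~(\ref{eq:lip}), $W_k(K,z)$ is closed under addition. The inclusion follows from~(\ref{eq:power}). Let $N_k(z)$ be the number of classes modulo $p^k$ met by $Kz$. Since $K$ permutes these classes transitively, $N_{k+1}(z)=N_k(z)\cdot\#W_k(K,z)$, and each class has measure $1/N_k(z)\geq p^{-dk}$. Finally $\ov K\gamma y=\gamma\ov Ky$ for all $\gamma\in\ov\Gamma$, and $\gamma$ permutes the classes. So $N_k$ is constant on $Z$.
\end{proof}

Let $r(K)\leq d$ be the value of $\dim W_k(K,z)$ for large $k$. The sequence $r(K_n)$ is non-increasing. We fix $n_0$ and $r$ such that $r(K_n)=r$ for all $n\geq n_0$.

\begin{lemma}
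\label{lem:chart}
Let $n\geq n_0$. There is an integer $b$ such that every $z\in Z$ admits $g_1,\ldots,g_r\in K_n$ with the following property. For all $l\geq0$, every $z'\in\ov{K_{n_0}}z$ with $z'\equiv z\pmod{p^{b+l}}$ equals $g_1^{a_1}\cdots g_r^{a_r}z$ for some $a\in p^l\Zp^r$.
\end{lemma}

\begin{proof}
Choose $b\geq1$ with $\dim W_b(K_n,z)=r$. By Lemma~\ref{lem:directions}, this choice does not depend on $z$. Let $v_1,\ldots,v_r$ be a basis of $W_b(K_n,z)$, witnessed by $g_1,\ldots,g_r\in K_n$. Put $\Phi(a)=g_1^{a_1}\cdots g_r^{a_r}z$.

By~(\ref{eq:lip}) and~(\ref{eq:power}), for all $u\equiv z\pmod{p^b}$ and $m\geq0$,
\[
g_i^{p^m}(u)\equiv u+p^{b+m}v_i\pmod{p^{b+m+1}}.
\]
Changing one exponent at a time and using~(\ref{eq:lip}) for the outer factors, we obtain for $a,e\in\nat^r$:
\[
\Phi(a+p^me)\equiv\Phi(a)+p^{b+m}\sum_ie_iv_i\pmod{p^{b+m+1}}.
\]
Assume that $z'\equiv\Phi(a)\pmod{p^{b+m}}$. The reduction modulo $p$ of $(z'-\Phi(a))/p^{b+m}$ belongs to $W_{b+m}(K_{n_0},\Phi(a))$. This space contains the $v_i$ and has dimension at most $r$, so the $v_i$ span it. Hence $z'\equiv\Phi(a+p^me)\pmod{p^{b+m+1}}$ for some $e$. We start from $a=0$ and $m=l$, iterate, and pass to the limit.
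\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $K=K_{n_0}$, which does not depend on $\varphi$, and let $E=E(\varphi,K)$. Take $c,j,B$ from Lemma~\ref{lem:small}. Let $n\geq n_0$ and take $b$ from Lemma~\ref{lem:chart}.

Let $z\in O$. If $\omega_K(z)=0$, then $K_nz$ does not meet $E$. Assume now that $\omega_K(z)\neq0$. By Lemma~\ref{lem:chart} with $l=0$ and by~(\ref{eq:ball}), $\nu_{K,z}(\ov{K_n}z)\geq p^{-db}$. The restriction of $\nu_{K,z}$ to $\ov{K_n}z$ is $\ov{K_n}$-invariant, hence proportional to $\nu_{K_n,z}$. Therefore $\nu_{K_n,z}\leq p^{db}\nu_{K,z}$.

Consider a coset of $K_n\cap H_k$ in $K_n$ containing some $\kappa$ with $\varphi(\kappa z)=0$. By the first item of Lemma~\ref{lem:small}, applied at $\kappa z$, every $\kappa'$ in the closure of this coset satisfies $|\varphi(\kappa'z)|\leq p^{c-k}\omega_K(z)$. The closures of the cosets partition $\ov{K_n}$ into sets of equal measure. So the proportion of such cosets is at most
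\[
\nu_{K_n,z}\{|\varphi|\leq p^{c-k}\omega_K(z)\}\leq p^{db}B\,p^{(c-k)/j}.
\]
Thus $E$ is $(n,j,Bp^{db+c})$-thin for every $n\geq n_0$, with the same $j$. We conclude by Proposition~\ref{prop:thin}, choosing $n$ large.
\end{proof}

\noindent
{\bf Observations.}
The theorem is void when $\Gamma$ is itself virtually nilpotent, so it does not imply the Skolem--Mahler--Lech theorem. It cannot be improved in either of the two following ways. In both examples $\pi$ is uniform, $y=0$ and the target is $\{0\}$.
\begin{itemize}
\item The quotient cannot be required to be virtually abelian. Take the updates $(x_1\pm1,x_2)$ and $(x_1,x_2\pm x_1)$. If $\Gamma/K$ is virtually abelian, then $K$ contains a nonzero translation of $x_2$, so $0$ is exceptional. The chain is symmetric and reaches $O(t^3)$ points in $t$ steps. By Cauchy--Schwarz, it is at $0$ at time $2t$ with probability $\Omega(t^{-3})$.
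\item The decay need not be exponential. Take the updates $x\pm1$, $2x$ and $x/2$. The group is not virtually nilpotent, so $K\neq1$. As the action on $O$ is faithful and transitive, $K$ moves $0$, which is thus exceptional. The group is solvable, so return probabilities decay subexponentially~\cite{Kes59}.
\end{itemize}

\section{Counter-free loops}
\label{sec:free}

The proof of Theorem~\ref{thm:structure} is not effective, since we do not know how to compute $n_0$. For counter-free loops we avoid $n_0$ by searching for a finite certificate of thinness.

\subsection{Certificates}

\begin{lemma}
\label{lem:open}
If there is no $p$-adic counter, then for every $n$ the orbits of $\ov{K_n}$ in $Z$ are open in $Z$.
\end{lemma}

\begin{proof}
Let $G=\ov{H_n}$, a topologically finitely generated pro-$p$ group. Let $S$ be the stabiliser of $y$ in $G$ and let $G_i$ be the closure of $C_i(H_n)$.

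The group $G/SG_2$ is a finitely generated $\Zp$-module. If it were infinite, there would be a continuous homomorphism from $G$ onto $\Zp$ vanishing on $S$. This would induce a continuous function $\chi$ on $G/S\simeq Gy$, and $(H_n,\chi)$ would be a counter. So there is $m\geq1$ such that $x^m\in SG_2$ for all $x\in G$.

The abelian group $G_i/G_{i+1}$ is topologically generated by finitely many commutators $[x_1,\ldots,x_i]$. Modulo $G_{i+1}$, the $m^i$-th power of such a commutator is $[x_1^m,\ldots,x_i^m]$, which depends only on its arguments modulo $G_2$. This power thus lies in $(S\cap G_i)G_{i+1}$. Hence $SG_{i+1}$ has finite index in $SG_i$.

By induction, the closed subgroup $G_nS$ has finite index in $\ov\Gamma$, so it is open. Thus $\ov{K_n}y=G_nSy$ is open in $Z$. The other orbits are its images under $\ov\Gamma$.
\end{proof}

Let $\varphi$ be a polynomial. One can decide whether $\varphi$ vanishes on $H_1z$, for a given $z\in\rat^d$, by the usual ascending chain argument. Start from the ideal $(\varphi)$ of $\rat[x]$ and repeatedly add its images under the generators of $H_1$ and their inverses. The chain becomes stationary, which Gr\"obner bases detect. It remains to evaluate the generators of the last ideal at $z$.

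The set $O$ is a finite union of orbits $H_1\gamma y$. Let $O_\varphi$ be the union of those on which $\varphi$ does not vanish identically, and let $Z_\varphi$ be its closure. Then $E(\varphi,H_1)$ is the set of zeros of $\varphi$ in $O_\varphi$.

\begin{definition}
A \emph{certificate} for $\varphi$ at $p$ consists of positive integers $n,j,c$ with $n\geq16j$ and a finite set $\mathcal C$ of tuples of elements of $K_n$, such that every $z\in Z_\varphi$ is served by some tuple of $\mathcal C$. A tuple $(g_1,\ldots,g_m)$ \emph{serves} $z$ if some coefficient of degree at most $j$ of the series $a\mapsto\varphi(g_1^a\cdots g_m^az)$ is nonzero modulo $p^c$.
\end{definition}

By Lemma~\ref{lem:series}, whether a tuple serves $z$ is decidable and depends only on the cell of $z$ and on its local coordinates modulo $p^c$. The classes met by $Z_\varphi$ are those met by $O_\varphi$, and they are computed from the finite group $\Gamma/H_c$. Since the elements of $K_n$ can be enumerated, so can the certificates.

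\begin{proposition}
\label{prop:certificate}
\leavevmode
\begin{enumerate}
\item From a certificate for $\varphi$, one can compute $C$ such that $\prob_z(\F_{\geq t}E(\varphi,H_1))\leq C/t$ for all $z\in O$ and $t\geq1$.
\item If there is no $p$-adic counter, then every polynomial has a certificate at $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ {\bf First item.} If $z\in O\setminus O_\varphi$, then $K_nz$ does not meet $E(\varphi,H_1)$. So let $z\in O_\varphi$. Then $\ov{K_n}z\subseteq Z_\varphi$.

Let $(g_1,\ldots,g_m)\in\mathcal C$, and let $Y$ be the set of points of $\ov{K_n}z$ that it serves. Put $\gamma(a)=g_1^{p^ca}\cdots g_m^{p^ca}$. Since $\gamma(a)\in\ov{K_n}\cap\ov{H_c}$, we have $\gamma(a)Y=Y$. For $z'\in Y$, the series $\varphi(\gamma(a)z')$ has a coefficient of absolute value greater than $\rho=p^{-c(j+1)}$, while its coefficients of degree greater than $j$ have absolute value at most $\rho$. Applying Lemma~\ref{lem:curve} and summing over $\mathcal C$,
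\[
\nu_{K_n,z}\{|\varphi|\leq p^{-k}\}\leq\#\mathcal C\cdot j\,p^{2c}\,p^{-k/j}.
\]
If $\varphi(\kappa z)=0$ with $\kappa\in K_n$, then $|\varphi(\kappa'z)|\leq p^{-k}$ for all $\kappa'$ in the closure of $(K_n\cap H_k)\kappa$. Hence $E(\varphi,H_1)$ is $(n,j,B)$-thin for any positive $B\geq\#\mathcal C\cdot jp^{2c}$, and Proposition~\ref{prop:thin} applies.

\smallskip\noindent
$\bullet$ {\bf Second item.} Let $K=K_{n_0}$, and let $j_0,B_0$ be the constants given by the second item of Lemma~\ref{lem:small}. Set $j=dj_0$ and $n=\max(n_0,16j)$. Let $z\in Z_\varphi$.

We first show that $\omega_K(z)\neq0$. Otherwise, by Lemma~\ref{lem:open}, $\varphi$ vanishes on a neighbourhood of $z$ in $Z$. For every $g\in H_1$, the series $\varphi(g^az)$ then vanishes near $a=0$, hence identically. So $\varphi$ vanishes on $\ov{H_1}z$. This is impossible, because this set contains one of the orbits that constitute $O_\varphi$.

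Take $b$ and $g_1,\ldots,g_r$ from Lemma~\ref{lem:chart}, and let $F(a)=\varphi(g_1^{a_1}\cdots g_r^{a_r}z)$. Assume that $F$ has no term of total degree at most $j$. By Lemma~\ref{lem:chart}, $|\varphi|\leq p^{-l(j+1)}$ at every point of $\ov Kz$ whose local coordinates agree with those of $z$ modulo $p^{b+l}$. By~(\ref{eq:ball}) and Lemma~\ref{lem:small}, for all $l$,
\[
p^{-d(b+l)}\leq B_0\bigl(p^{-l(j+1)}/\omega_K(z)\bigr)^{1/j_0}.
\]
This is false for large $l$, since $(j+1)/j_0>d$.

So $F$ has a nonzero homogeneous part of degree at most $j$, and this part is nonzero at some $e\in\nat^r$. For $c$ large enough, the tuple $(g_1^{e_1},\ldots,g_r^{e_r})$ serves $z$ and a neighbourhood of $z$. It still does so when $c$ is increased. Compactness of $Z_\varphi$ provides a finite set $\mathcal C$ and a common $c$.
\end{proof}

\subsection{An algorithm for $\omega$-regular properties}

Let $\varphi_1,\ldots,\varphi_m$ be polynomials. The \emph{label} of $z$ is $\ell(z)=\{i\mid\varphi_i(z)=0\}$. Its \emph{generic label}, relative to $p$, is $\ell^\circ(z)=\{i\mid\varphi_i\text{ vanishes on }H_1z\}$. Let $\Psi$ be an $\omega$-regular set of sequences of labels. We are interested in
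\[
\prob_y(\Psi)=\prob\bigl(\ell(X_0)\ell(X_1)\cdots\in\Psi\bigr).
\]
This includes the probability of reaching any Boolean combination of algebraic sets.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm 1.} Input: $\Loop$, $y$, $\varphi_1,\ldots,\varphi_m$, $\Psi$ and a rational $\theta>0$.
\begin{enumerate}
\item Search, over all admissible primes in parallel, for a prime $p$ at which every $\varphi_i$ has a certificate.
\item Compute the constants $C_i$ of Proposition~\ref{prop:certificate}, and $t\geq 1$ with $\sum_iC_i/t\leq\theta/2$.
\item Compute the probability $q$ that
\[
\ell(X_0)\cdots\ell(X_{t-1})\,\ell^\circ(X_t)\,\ell^\circ(X_{t+1})\cdots\in\Psi .
\]
\item Return $[q-\theta/2,\ q+\theta/2]$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}
\label{thm:mc}
Let $\Loop$ be an invertible loop. If Algorithm~1 terminates, the returned interval contains $\prob_y(\Psi)$. If $\Loop$ is counter-free from $y$, then Algorithm~1 terminates, whatever the polynomials, $\Psi$ and $\theta$.
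\end{theorem}

\begin{proof}
The generic label $\ell^\circ(\gamma y)$ is a computable function of the class of $\gamma$ in $\Gamma/H_1$. So the sequence of step~3 is produced by a finite labelled Markov chain: the tree of executions of depth $t$, followed by the random walk on $\Gamma/H_1$. Hence $q$ is a computable rational number~\cite[Chapter~10]{BK08}.

This sequence differs from the true sequence of labels only if some $E(\varphi_i,H_1)$ is visited at a time at least $t$. By the first item of Proposition~\ref{prop:certificate}, this has probability at most $\theta/2$. By the second item, step~1 terminates for counter-free loops.
\end{proof}

\noindent
{\bf Decisiveness and divergence.}
The same certificates show that these two properties together cover all counter-free loops.

\begin{corollary}
\label{cor:dichotomy}
Let $\Loop$ be an invertible loop that is counter-free from $y$, and let $A$ be a Boolean combination of algebraic sets. Exactly one of the following holds, and one can decide which.
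\begin{itemize}
\item Almost surely $A$ is visited infinitely often. Then the chain is decisive w.r.t.\ $y$ and $A$.
\item Almost surely $A$ is visited finitely often. Then the chain is divergent w.r.t.\ $y$ and $A$.
\end{itemize}
\end{corollary}

\begin{proof}
Run step~1 on the polynomials defining $A$. Call an element of $\Gamma/H_1$ \emph{accepting} if its generic label satisfies the formula defining $A$. The walk on the finite group $\Gamma/H_1$ is irreducible, and almost surely $\ell(X_t)=\ell^\circ(X_t)$ for all large $t$. So if some element is accepting, we are in the first case.

Otherwise $A\cap O\subseteq\bigcup_iE(\varphi_i,H_1)$. Then $\prob_z(\F_{\geq t}A)\leq C/t$ for all $z\in O$, with a computable $C$. We are in the second case, and divergence follows from Lemma~\ref{lem:divergent} in the Appendix.
\end{proof}

\subsection{Counter-free loops by construction}

\begin{proposition}
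\label{prop:families}
An invertible loop is counter-free from $y$ in each of the following cases.
\begin{enumerate}
\item $\Gamma$ contains $x\mapsto2x$ and the translations by $\integer^d$.
\item $d=2$, $y_1y_2\neq0$, and $\Gamma$ contains $g=(x_1+x_2^2,x_2)$ and $h=(x_1,x_2+x_1^2)$.
\item The loop is affine, and the identity component of the Zariski closure of $\Gamma$ in $\mathrm{GL}_{d+1}$ is perfect.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume that $(H,\chi)$ is a $p$-adic counter. The increments $\lambda(\gamma)=\chi\circ\gamma-\chi$ define a nonzero homomorphism $\lambda:H\to\Zp$. Since $\Zp$ has no torsion, $\lambda$ is nonzero on every subgroup of finite index. So we may assume that $H$ is normal in $\Gamma$ and included in $H_1$.

The function $\chi$ is constant on the closure of $[H,H]y$. This closure cannot be a neighbourhood of $y$ in $\Zp^d$. Indeed, $\lambda$ would then vanish on the elements of $H$ fixing $y$ modulo a large power of $p$, which form a subgroup of finite index. We contradict this fact in the first two cases.

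\smallskip\noindent
{\bf Case 1.} For some $N\geq1$, $H$ contains $x\mapsto2^Nx$ and the translations by $N\integer^d$. So $[H,H]$ contains the translations by $(2^N-1)N\integer^d$.

\smallskip\noindent
{\bf Case 2.} Choose $p$ such that $12y_1y_2$ is a unit of $\Zp$. Let $N$ be a positive multiple of $p$ with $g^N,h^N\in H$. On $\integer[x]$ and modulo $N^2$, the operators $T_{g^N}-1$ and $T_{h^N}-1$ are $Nx_2^2\partial_1$ and $Nx_1^2\partial_2$. Taking brackets of these derivations, we get
\[
[g^N,h^N]\equiv x\pm N^2U\pmod{N^3},\qquad[g^N,[g^N,h^N]]\equiv x\pm N^3V\pmod{N^4},
\]
where $U=(-2x_1^2x_2,\ 2x_1x_2^2)$ and $V=(-8x_1x_2^3,\ 2x_2^4)$. The determinant of $U(y)$ and $V(y)$ is the unit $12y_1^2y_2^5$. By Lemma~\ref{lem:directions}, $W_k([H,H],z)=\Fp^2$ for all large $k$ and all $z\in Z$. Correcting one digit at a time, we see that the closure of $[H,H]y$ contains a ball around $y$.

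\smallskip\noindent
{\bf Case 3.} Let $\mathfrak g$ be the Lie algebra over $\rat_p$ of the Zariski closure of $\Gamma$. The closure of $H$ in $\mathrm{GL}_{d+1}(\Zp)$ is a $p$-adic Lie group, whose Lie algebra $\mathfrak h$ has algebraic hull $\mathfrak g$. In characteristic zero, a Lie algebra of matrices and its algebraic hull have the same derived algebra~\cite[Corollary~7.9]{Bor91}. Hence $[\mathfrak h,\mathfrak h]=[\mathfrak g,\mathfrak g]=\mathfrak g$, and $\mathfrak h$ is perfect. The formula $\lambda(\gamma)=\chi(\gamma y)-\chi(y)$ extends $\lambda$ to a continuous homomorphism on this Lie group. Its differential is zero, so it vanishes on a subgroup of finite index, a contradiction.
\end{proof}

\noindent
{\bf Illustration.}
Take any invertible loop, and add with arbitrarily small weights the two updates
\[
(x_1,\ldots,x_d)\mapsto(x_1+1,x_2,\ldots,x_d)\quad\text{and}\quad(x_1,\ldots,x_d)\mapsto(2x_d,x_1,\ldots,x_{d-1}).
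\]
They generate $x\mapsto2x$ and all integer translations. So Algorithm~1 terminates on the resulting loop, for every initial vector and every property.

\smallskip
The next proposition shows that Theorem~\ref{thm:mc} cannot rely on deciding reachability, and that invertibility matters.

\begin{proposition}
\label{prop:undecidable}
There are an invertible affine loop and a vector $y$ such that the loop is counter-free from $y$ and reachability of a given vector from $y$ is undecidable. If one adds the non-invertible update $x\mapsto y$, the CRP problem for singleton targets becomes unsolvable.
\end{proposition}

\begin{proof}
We use Mihailova's construction~\cite{Mih58}. Let $F\subseteq\mathrm{SL}_2(\integer)$ be a free group of rank two, and let $F/N$ be finitely presented with an undecidable word problem. The group $\Gamma=\{(u,v)\in F\times F\mid uN=vN\}$ is finitely generated, and membership in it is undecidable. It contains $N\times N$, so it is Zariski-dense in $\mathrm{SL}_2\times\mathrm{SL}_2$.

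Let a finite symmetric set of generators of $\Gamma$ act on pairs of matrices by left multiplication, and let $y=(I,I)$. This loop is counter-free by Proposition~\ref{prop:families}, and its set of reachable vectors is $\Gamma$. With the reset, the chain almost surely returns to $y$ infinitely often. So every vector of $\Gamma$ is reached with probability $1$, and every other vector with probability $0$.
\end{proof}

\section{Affine loops with counters}
\label{sec:affine}

For affine loops, the exponent $j$ of Lemma~\ref{lem:small} can be bounded in advance. This makes the reduction to a virtually nilpotent group effective, with no assumption on counters.

\begin{theorem}
\label{thm:affine}
The CRP problem for invertible affine loops and algebraic targets is Turing reducible to its special case where the updates are linear and generate a virtually nilpotent group, and the target is a linear subspace.
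\end{theorem}

\begin{proof}
Using a sum of squares, we write the target as $A=\{z\in\rat^d\mid\varphi(z)=0\}$, and we may assume that $\varphi\neq0$. Let $\mathcal P$ be the space of polynomials of degree at most $\deg\varphi$, which is stable under every $T_\gamma$. Let $D=\dim\mathcal P$. Fix an admissible $p$, and let $n=32D$ and $K=K_n$.

\smallskip\noindent
$\bullet$ {\bf The exceptional zeros.} The group $K$ is the normal closure in $H_n$ of the finitely many left-normed commutators of $n$ generators. Start from these commutators and the identity. Add products, and conjugates by the generators of $H_n$ and their inverses, as long as the span of the corresponding operators on $\mathcal P$ grows. The final span is a finite-dimensional unital algebra stable under conjugation, so it contains $T_\kappa$ for every $\kappa\in K$.

We thus compute $\kappa_1,\ldots,\kappa_s\in K$ whose operators span this algebra. In the proof of Lemma~\ref{lem:small}, $\Lambda$ is now a $\integer_{(p)}$-module with a computable finite basis. This gives a constant $c$ satisfying~(\ref{eq:bautin}).

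We now bound the Weierstrass degree of the series $F(a)=\sum_i\binom aim_i$ of that proof. The operator $(T_{\kappa_l}-1)/p$ preserves $\mathcal P\cap\Ring$, a free $\integer_{(p)}$-module of rank $D$. By the Cayley--Hamilton theorem, every $m_i/p^i$ is a $\integer_{(p)}$-linear combination of the $m_{i'}/p^{i'}$ with $i'<D$. Moreover $|m_{i'}|\leq\|F\|$, because $m_{i'}$ is an integer combination of values of $F$. Hence $|m_i|\leq p^{D-i}\|F\|$. The coefficient of $a^i$ in $F$ has absolute value at most $p^{D-i/2}\|F\|$, so the Weierstrass degree is at most $2D$.

Lemma~\ref{lem:small} therefore holds with $j=2D$ and $B=sjp^c$. As in the proof of Theorem~\ref{thm:structure}, its two items show that $E(\varphi,K)$ is $(n,j,Bp^c)$-thin. Since $n=16j$, Proposition~\ref{prop:thin} gives a computable $C$ with $\prob_y(\F_{\geq t}E(\varphi,K))\leq C/t$.

Let $A_0\subseteq A$ be the set of $z$ such that $\varphi$ vanishes on $Kz$. Let $q_t$ be the probability of meeting $A$ before time $t$, or $A_0$ at a time at least $t$. Then
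\[
q_t\leq\prob_y(\F A)\leq q_t+C/t .
\]
By unfolding $t$ steps, approximating $q_t$ reduces to approximating $\prob_z(\F A_0)$ for finitely many $z\in O$.

\smallskip\noindent
$\bullet$ {\bf The nilpotent loop.} The group $\Gamma$ acts linearly on the dual $\mathcal P^*$. Let $U\subseteq\mathcal P^*$ be the span of the evaluations at the points of $Kz$. It is spanned by the evaluations at the points $\kappa_lz$. Let $e=\dim U$, and let $\xi\in\bigwedge^e\mathcal P^*$ be the exterior product of a basis of $U$.

Since $K\gamma z=\gamma Kz$, we have $\gamma z\in A_0$ if and only if $\varphi$, seen as a linear form on $\mathcal P^*$, vanishes on $\gamma U$. Equivalently, the contraction of $\gamma\xi$ with $\varphi$ is zero, which is a linear condition on $\gamma\xi$. So $\prob_z(\F A_0)$ is the probability of reaching a linear subspace from $\xi$, in the loop induced on the computable space $\mathcal V$ spanned by $\Gamma\xi$.

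Each subspace $\gamma U$ is stable under $K$, so each $\gamma\xi$ is a common eigenvector of $K$. Hence $\mathcal V$ is the direct sum of finitely many common eigenspaces of $K$, which $\Gamma$ permutes. The elements of $H_n$ that preserve each of them form a subgroup $\Gamma'$ of finite index in $\Gamma$. On $\mathcal V$, the group $K$ commutes with $\Gamma'$. Since $C_n(\Gamma')\subseteq K$, the group $C_{n+1}(\Gamma')$ acts trivially. So $\Gamma$ acts on $\mathcal V$ as a virtually nilpotent group.
\end{proof}

\noindent
{\bf Observation.}
The remaining case contains two number-theoretic problems for which we know of no algorithm. A loop with a single matrix gives the Skolem problem. The simple random walk on $\integer^2$ meets a plane curve with probability $1$ if the curve has an integer point, and with probability $0$ otherwise. This gives Hilbert's tenth problem in two variables. Removing the hypothesis on counters from Theorem~\ref{thm:mc} would solve both.

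\section{Conclusion and perspectives}
\label{sec:conclusion}

We have shown that the late visits of an invertible probabilistic loop to an algebraic set are determined, with high probability, by a walk on a virtually nilpotent group. For counter-free loops, a finite group suffices and the error bound is computable. This yields approximate model checking of $\omega$-regular properties, and a class with undecidable reachability in which every instance is decisive or divergent. For invertible affine loops, the virtually nilpotent case is the only obstacle to solving the CRP problem for algebraic targets.

Several questions remain. We do not know whether counter-freeness is decidable for polynomial loops, and we have no complexity bound for Algorithm~1. It would also be worthwhile to make Theorem~\ref{thm:structure} effective for non-affine loops with counters, and to determine whether its decay is always stretched exponential. Finally, our mixing argument uses constant weights, and it would be interesting to identify the dynamic weights of~\cite{FHY23} that preserve it.

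\section{Appendix}

The following lemma completes the proof of Corollary~\ref{cor:dichotomy}.

\begin{lemma}
\label{lem:divergent}
Consider the chain of a loop started from $y$, and a decidable set $A$. Assume that $\prob_z(\F_{\geq t}A)\leq C/t$ for every state $z$ and every $t\geq1$, where $C$ is an integer. Then the chain is divergent w.r.t.\ $y$ and $A$.
\end{lemma}

\begin{proof}
If there are finitely many states, take $f_0=f_1=1$. Otherwise, enumerate the states $z_1,z_2,\ldots$ by a breadth-first search from $y$. By the hypothesis, $h(z)=\prob_z(\F A)$ can be approximated by a finite exploration. So we can compute a rational $f_1(z_i)\in[h(z_i),h(z_i)+1/i]$. The second condition of Definition~\ref{def:div} holds.

For $k\geq1$, compute $t_k\geq1$ with $C/t_k\leq4^{-k-1}$. Then compute $i_k\geq2^{k+1}$ larger than the indices of all states reachable from $y$ in fewer than $t_k$ steps. Let
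\[
B_k=\{z_i\mid i\geq i_k\text{ and }f_1(z_i)\geq2^{-k}\}.
\]
On $B_k$ we have $h\geq2^{-k-1}$, and $B_k$ cannot be met before time $t_k$. By the strong Markov property, $2^{-k-1}\prob_y(\F B_k)\leq\prob_y(\F_{\geq t_k}A)$. So $\prob_y(\F B_k)\leq2^{-k-1}$.

The state $z_i$ can belong to $B_k$ only if $2^{k+1}\leq i$. We may thus define a computable function by $f_0(z_i)=2^{-k}$ for the largest $k$ with $z_i\in B_k$, and $f_0(z_i)=1$ if there is no such $k$. For $0<\theta<1$,
\[
\prob_y(\F\{f_0\leq\theta\})\leq\sum_{k:\,2^{-k}\leq\theta}2^{-k-1}\leq\theta,
\]
which is the first condition.

Finally, choose $k$ with $2^{-k}<\theta$. If $i\geq i_k$ and $f_1(z_i)\geq\theta$, then $z_i\in B_k$, and so $f_0(z_i)<\theta$. This gives the third condition.
\end{proof}

\end{document}
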